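\documentclass[letterpaper]{article}
\usepackage[authoryear]{natbib}
\usepackage{geometry,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemmaone}{Lemma 1}
\newtheorem*{theoremone}{Theorem 1}
\newtheorem*{theoremtwo}{Theorem 2}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Short Proof of the Mixture of Experts Bound for Multiagent Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixture of experts optimization lets a team choose a joint action from a few local averages of the global payoff, but each average is contaminated by the rest of the team. Amato and Oliehoek showed that the chosen action is nevertheless $\epsilon$-optimal in the limit when overlapping components interact weakly. We give a short proof of their theorem, with the same assumptions and the same constant. Instead of computing and decomposing the bias of the experts, we compare two joint actions on one common sample and then take a single expectation. We also show that the constant is optimal, and that under uniform sampling the experts may be given arbitrary positive weights.
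\end{abstract}

\section{Introduction}

Monte Carlo planners such as POMCP \citep{Silver10} keep a running average for every action, which is too expensive when an action consists of one choice for each of many agents. Factored-value POMCP \citep{Amato15} keeps averages only for small groups of agents and maximizes their sum. This rule is called \emph{mixture of experts optimization}.

The main guarantee for the rule is Theorem~3 of \citet{Amato15}, which bounds its loss when the groups overlap. Their proof begins with a separate theorem that expresses the bias of the estimates as a triple sum. It then cancels some terms, regroups the others into neighborhood biases and intersection biases, and works backward through a chain of sufficient conditions until it reaches the hypothesis.

We prove the guarantee without these steps by \emph{subtracting before averaging}. Insert two competing local actions into the same sampled joint action. Payoffs far from the change are identical in the two outcomes, and the hypothesis applies as it stands to the nearby ones. Its dependence on the sampling policy is through a likelihood ratio, which has mean one. Taking the expectation and adding over the groups finishes the proof.

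\section{Background}

We recall the one-shot model in which the guarantee is stated, and then the algorithm.

\subsection{Coordination Graphs}

There are finitely many agents, each with a finite action set. For a set $S$ of agents, $\A_S$ is the set of their action profiles, and $a_S$ and $a_{-S}$ are the parts of a joint action $a$ inside and outside $S$. The empty set has exactly one profile.

A coordination graph \citep{Guestrin01} is a finite nonempty family $E$ of \emph{components}. Each component $e$ has a set of agents, also written $e$, and a payoff $Q_e:\A_e\to\mathbb{R}$. The team wants to maximize
\[
Q(a)=\sum_{e\in E}Q_e(a_e).
\]
We write $\N(e)=\{f\in E: f\neq e,\ f\cap e\neq\emptyset\}$ for the neighbors of $e$.

\subsection{Mixture of Experts Optimization}

The learner sees independent copies of a pair $(X,r)$. The joint action $X$ is drawn from a sampling policy $\pi$, and the integrable reward $r$ satisfies $\Ex[r\mid X]=Q(X)$. For $z\in\A_S$, put $\pi(z)=\Pr(X_S=z)$. We require $\pi(a_e)>0$ for each $e\in E$ and $a_e\in\A_e$, so that every local action is eventually tried.

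The \emph{expert} $\hat Q_e(a_e)$ is the average reward over the samples with $X_e=a_e$. The algorithm returns any maximizer of the \emph{score} $\sum_e\hat Q_e(a_e)$. As in the original analysis, all experts have the same weight unless we say otherwise. An expert is the ratio of the sample means of $r\,\mathbf{1}[X_e=a_e]$ and $\mathbf{1}[X_e=a_e]$, so the strong law of large numbers gives
\begin{equation}\label{eq:limit}
\hat Q_e(a_e)\;\longrightarrow\; m_e(a_e):=\Ex[Q(X)\mid X_e=a_e]\qquad\text{almost surely.}
\end{equation}
We call the algorithm \emph{$\epsilon$-optimal in the limit} if, almost surely, from some sample size onward every maximizer $b$ of the score satisfies $Q(b)\geq\max_aQ(a)-\epsilon$.

Following \citet{Amato15}, $\pi$ is \emph{component-wise} if $X_{f\setminus e}$ is independent of $X_e$ for all $e,f\in E$. This holds if the agents sample independently, but we do not assume that they do.

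\section{Theoretical Analysis}

We first say what an expert measures and then bound the loss of the algorithm.\footnote{Appendix~\ref{proofs} contains the complete proofs of the lemma and the theorems.} Under a component-wise policy, selecting the samples that contain $a_e$ has the same effect, on average, as writing $a_e$ into every sample.

\begin{lemma}\label{lem}
If $\pi$ is component-wise, then $m_e(a_e)=\Ex[Q(a_e,X_{-e})]$.
\end{lemma}

Two local actions can therefore be compared against the same $X_{-e}$. If no components overlap, the two outcomes differ only in $Q_e$, and the comparison is exact. In general they also differ in the neighboring payoffs, which the main theorem assumes to be insensitive to the change.

\begin{theorem}[\citealp{Amato15}, Theorem 3]\label{main}
Let $\pi$ be component-wise and let $\epsilon\geq0$. Suppose that
\begin{equation}\label{eq:hyp}
Q_f(z,u)-Q_f(z,v)\;\leq\;\frac{\epsilon}{|E|\,|\N(e)|\,|\A_{f\setminus e}|\,\pi(z)}
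\end{equation}
for all $e\in E$, $f\in\N(e)$, $z\in\A_{f\setminus e}$ and $u,v\in\A_{f\cap e}$. Then mixture of experts optimization is $\epsilon$-optimal in the limit.
\end{theorem}

Without overlap, \eqref{eq:hyp} is vacuous and we may take $\epsilon=0$. This gives Theorem~2 of \citet{Amato15}.

Two points in the original wording need comment. First, the component-wise assumption appears in the surrounding text and is used in the proof, but is not repeated in the statement. Second, $|\A_{f\setminus e}|$ is described there as counting profiles of the intersection, whereas the notation and the proof count profiles of $f\setminus e$. In both cases we state what the original proof establishes. The examples below show that the other readings are false.

The remaining results are complements, and the proof of Theorem~\ref{main} does not use them. The algorithm as originally defined allows a weighted score $\sum_e\alpha_e\hat Q_e(a_e)$. When sampling is uniform, an exchange argument shows that the guarantee survives any choice of positive weights.

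\begin{theorem}\label{weights}
If $\pi$ is uniform and \eqref{eq:hyp} holds, then mixture of experts optimization with any weights $\alpha_e>0$ is $\epsilon$-optimal in the limit.
\end{theorem}

On the other hand, three natural strengthenings of Theorem~\ref{main} fail.

\begin{proposition}
Theorem~\ref{main} becomes false if (i) $\epsilon$ is replaced by $c\epsilon$ in its conclusion, for any constant $c<1$; (ii) $\pi$ is not required to be component-wise; or (iii) arbitrary positive weights are allowed.
\end{proposition}

\begin{proof}
(i) Take components $\{1,2\}$ and $\{2,3\}$, with $a_1,a_3\in\{1,\dots,k\}$, $a_2\in\{0,1\}$ and $\pi$ uniform. Fix $t\in(0,1)$ with $t>c$. Let $Q(a)=q(a_1,a_2)+q(a_3,a_2)$, where
\[
q(z,y)=y\quad\text{for }z<k,\qquad q(k,y)=3-ty.
\]
Then \eqref{eq:hyp} holds with $\epsilon=2$. Up to an additive constant, the limiting score is $Q(a)+2a_2(k-1-t)/k$. For either value of $a_2$, both this score and $Q$ are largest at $a_1=a_3=k$, where $Q=6-2ta_2$. For large $k$ we have $(k-1-t)/k>t$, so the algorithm selects $a_2=1$ and loses $2t>c\epsilon$. (If \eqref{eq:hyp} had $|\A_{f\cap e}|$ in place of $|\A_{f\setminus e}|$, this example would satisfy it with $\epsilon=4/k$ and still lose $2t$.)

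(ii) Take components $\{1\}$ and $\{2\}$, actions in $\{0,1\}$ and $Q(a)=a_1+3a_2$, so that \eqref{eq:hyp} holds with $\epsilon=0$. Let $\pi(0,1)=\pi(1,0)=3/8$ and $\pi(0,0)=\pi(1,1)=1/8$. Then $m_{\{1\}}(0)=9/4$ and $m_{\{1\}}(1)=7/4$, so the algorithm selects the suboptimal action $a_1=0$.

(iii) Take actions in $\{0,1\}$ and payoffs $Q_{\{1,2\}}=a_1a_2$ and $Q_{\{2,3\}}=2(1-a_2)a_3$, with weights $3$ and $1$. Let each agent independently play $1$ with probability $0.1$. Then \eqref{eq:hyp} holds with $\epsilon=0.8$. The best limiting score is $3.1$ when $a_2=1$ and $2.6$ when $a_2=0$. The algorithm thus obtains $Q=1$, while the optimum is $2$.
\end{proof}

\section{Related Work}

Theorem~\ref{main} is due to \citet{Amato15}, and the proof in Appendix~B of their extended version is the only earlier one we know. \citet{Galesloot24} restate the theorem and refer to that appendix for its proof. Both that argument and ours start from \eqref{eq:limit}, rely on the fact that only differences between scores matter, and ultimately add up the same instances of \eqref{eq:hyp}. Ours takes the difference sample by sample, and so needs neither the bias formula, nor its decomposition, nor the backward division of the tolerance. Independence is used once, in Lemma~\ref{lem}.

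The devices in our proof are standard elsewhere. Overwriting one part of a joint action so that unrelated payoffs cancel is the idea behind difference rewards \citep{Wolpert01}. Evaluating two alternatives on the same sample is the method of common random numbers \citep{Glasserman92}. Lemma~\ref{lem} is an elementary case of the agreement between conditioning and intervention in the absence of confounding \citep{Pearl09}, and the mean-one identity is the basis of inverse probability weighting \citep{Horvitz52}. The expectation in Lemma~\ref{lem} also appears in the solution that \citet{Wang21} derive for least-squares value factorization. They treat single-agent factors under a product policy, so overlap does not arise.

Other work on the mixture of experts is algorithmic or empirical. \citet{Choudhury21} combine it with Max-Plus message passing, and \citet{Castellini19} measure its accuracy in one-shot games.

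\section{Conclusions}

We derived the $\epsilon$-optimality of mixture of experts optimization from one inequality that holds for every sampled joint action. The constant in the bound is optimal. Equal weights cannot be dispensed with in general, although they can under uniform sampling. Like the original theorem, these results concern a single decision and a fixed sampling policy, and they do not cover the adaptive exploration used inside a search tree.

\appendix

\section{Analysis of the Experts}
\label{proofs}

\begin{lemmaone}
If $\pi$ is component-wise, then $m_e(a_e)=\Ex[Q(a_e,X_{-e})]$.
\end{lemmaone}

\begin{proof}
Conditioning on $X_e=a_e$ fixes $X_{f\cap e}$ and leaves the law of $X_{f\setminus e}$ unchanged. Hence $\Ex[Q_f(X_f)\mid X_e=a_e]=\Ex[Q_f(X_{f\setminus e},a_{f\cap e})]$. Add over $f\in E$.
\end{proof}

\begin{theoremone}
If $\pi$ is component-wise and \eqref{eq:hyp} holds, then mixture of experts optimization is $\epsilon$-optimal in the limit.
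\end{theoremone}

\begin{proof}
Let $a$ be optimal and let $b$ be any joint action. Changing the actions in $e$ affects only $Q_e$ and the payoffs of its neighbors. So, by \eqref{eq:hyp}, for every value of $X$,
\[
Q(b_e,X_{-e})-Q(a_e,X_{-e})\;\leq\;Q_e(b_e)-Q_e(a_e)
+\sum_{f\in\N(e)}\frac{\epsilon}{|E|\,|\N(e)|}\cdot\frac{1}{|\A_{f\setminus e}|\,\pi(X_{f\setminus e})}.
\]
The last fraction has mean $\sum_{z\in\A_{f\setminus e}}1/|\A_{f\setminus e}|=1$, so the sum over $f$ has mean at most $\epsilon/|E|$. Taking expectations, using Lemma~\ref{lem} and adding over $e$ gives
\[
\sum_e m_e(b_e)-\sum_e m_e(a_e)\;\leq\;Q(b)-Q(a)+\epsilon.
\]
If $Q(b)<Q(a)-\epsilon$, the right side is negative. By \eqref{eq:limit}, almost surely each of the finitely many such $b$ eventually scores below $a$ and is never returned again.
\end{proof}

This completes the proof of the main theorem. For the weighted variant, call an agent \emph{shared} if it belongs to at least two components, and \emph{private} otherwise.

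\begin{theoremtwo}
If $\pi$ is uniform and \eqref{eq:hyp} holds, then mixture of experts optimization with any weights $\alpha_e>0$ is $\epsilon$-optimal in the limit.
\end{theoremtwo}

\begin{proof}
By \eqref{eq:limit} and finiteness, almost surely every action $b$ returned after some time maximizes $\sum_e\alpha_em_e$. Let $a$ be optimal, and let $d$ agree with $b$ on the shared agents and with $a$ on the private ones.

By Lemma~\ref{lem}, $m_e-Q_e$ depends only on shared agents. Different components have disjoint sets of private agents. Hence, among the joint actions with the same shared part as $b$, the action $b$ maximizes every $Q_e$. In particular, $Q(b)\geq Q(d)$.

For each $f$, turn $d_f$ into $a_f$ by resetting the overlaps $f\cap e$, for $e\in\N(f)$, one after another. Since $|\A_{f\setminus e}|\,\pi(z)=1$, condition \eqref{eq:hyp} says that resetting $f\cap e$ raises $Q_f$ by at most $\epsilon/(|E|\,|\N(e)|)$. Therefore
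\[
Q(a)-Q(b)\;\leq\;Q(a)-Q(d)\;\leq\;\sum_{e\in E}\sum_{f\in\N(e)}\frac{\epsilon}{|E|\,|\N(e)|}\;\leq\;\epsilon.\qedhere
\]
\end{proof}

\end{document}
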